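# Sharp Convergence Rates of Regularized Regression with Zonal Translation Networks on Fixed and Free Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the worst-case error of regularized regression with zonal translation networks on the sphere $S^{d-1}$. The activation is only assumed to be continuous with nonnegative Fourier–Legendre coefficients, and the input distribution is arbitrary. For $m$ samples, regularization parameter $\lambda\le1$ and $K$-functional at most $\Delta$, the error at a fixed high confidence has exact order $(1+(m\lambda)^{-1/2})(\Delta+m^{-1/2})+m^{-1/2}\lambda^{-1/4}$. If the $K$-functional is $O(\lambda^\beta)$, this improves the rate $m^{-\beta/3}$ that follows from the theorem of Ran, Sheng and Wang to the sharp rate $m^{-\min\{\beta,\,2\beta/(4\beta+1)\}}$. We also prove a bound that holds for all node sets simultaneously. For Hölder continuous activations and $m\ge d^2$, it shows that networks with trained nodes learn their variation class at the rate $d^{1/6}m^{-1/3}$. Both exponents are optimal.

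**Keywords:** regularized regression; zonal translation network; Marcinkiewicz–Zygmund inequality; free nodes; minimax lower bound; convergence rate

**MSC:** 41A25; 62G08

## 1. Introduction

Zonal translation networks are basic neural network models for data on a sphere. Their approximation theory is closely tied to positive quadrature rules and Marcinkiewicz–Zygmund (MZ) inequalities (see [2,3]). This paper asks how fast they learn from random samples.

Let $S=S^{d-1}$, $d\ge2$, and let $z=\{(x_i,y_i)\}_{i=1}^m$ be i.i.d. samples from a distribution $\rho$ on $S\times[-M,M]$. Write $\rho_X$ for the marginal, $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, and $f_\rho(x)=E(y\mid x)$ for the regression function. Put
$$\mathcal E_z(f)=\frac1m\sum_{i=1}^m(y_i-f(x_i))^2,\qquad \|f\|_m^2=\frac1m\sum_{i=1}^m f(x_i)^2 .$$

By a *node set* we mean a finitely supported probability measure $\mu=\sum_{k=1}^N\mu_k\delta_{w_k}$ on $S$. Given an activation $\phi$, the network space $H_\mu$ consists of the functions
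$$f(x)=c_0+\sum_k\mu_kc_k\,\phi(w_k\cdot x),\qquad \|f\|_\mu^2=\min\Big(c_0^2+\sum_k\mu_kc_k^2\Big),$$
where the minimum is over all representations of $f$. The estimator and its $K$-functional are
$$f^\mu_{z,\lambda}=\arg\min_{f\in H_\mu}\big(\mathcal E_z(f)+\lambda\|f\|_\mu^2\big),\qquad D^\mu(\lambda)=\inf_{g\in H_\mu}\big(\|g-f_\rho\|_\rho+\sqrt\lambda\,\|g\|_\mu\big).\tag{1}$$

Ran, Sheng and Wang [1] studied (1) when $\mu$ is a *Marcinkiewicz–Zygmund inequality setting (MZIS) of order $m$*, that is, a positive quadrature rule exact to degree $3m$ that also satisfies MZ inequalities. Their normalization differs from ours by a rescaling of $\lambda$ and $\phi$. For continuous $\phi$ with positive Fourier–Legendre coefficients, their Theorem 3.1 gives, with confidence $1-\delta$,
$$\|f^\mu_{z,\lambda}-f_\rho\|_\rho\le D^\mu(\lambda)+C_\phi\Big(\frac M{\lambda\sqrt m}+\frac{D^\mu(\lambda)}{\lambda^{3/2}\sqrt m}\Big)\log\frac4\delta.\tag{2}$$
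If $D^\mu(\lambda)=O(\lambda^\beta)$ with $0<\beta\le1/2$, the resulting rate is $m^{-\beta/3}$.

General kernel theory does better. Without a capacity assumption it gives $m^{-\beta/(2\beta+1)}$ (see [4,5,8]). Faster rates are known under assumptions on the eigenvalues or embeddings of the kernel (see [6–10], and [11,12] for random features). On the sphere, optimal rates have been proved for particular activations and well-distributed inputs [13,14]. The fact that an $\ell^2$ coefficient penalty acts through the square of an integral operator is familiar from coefficient regularization [15,16].

When the nodes are trained, the classical rate on the variation class is $m^{-1/4}$, up to logarithms and factors depending on $d$ [17,18]. For ReLU-type activations the minimax exponent tends to $1/4$ as $d\to\infty$ (see e.g. [19]). For positive definite kernels, Phillips and Tai [20] obtained $N$-term approximations with error about $\sqrt d/N$. Together with a parameter count, this points to the rate $d^{1/2}m^{-1/3}$ up to logarithms.

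This paper makes two contributions. First, we replace (2) by a sharp bound, under weaker hypotheses and for the same estimator. For $\beta=1/2$ the rate becomes $m^{-1/3}$, against $m^{-1/6}$ from (2) and $m^{-1/4}$ from capacity independent theory. Matching lower bounds hold on every MZIS and for every $\lambda\le1$. Second, we treat nodes and weights that depend on the data in any way, so that there is no longer a fixed kernel. This leads to the sharp rate $d^{1/6}m^{-1/3}$, with no logarithmic factor.

Section 2 states three properties of the network. Section 3 gives the error decomposition and the main results. Section 4 collects lemmas, and Section 5 contains the proofs.

The letters $C,c$ denote positive constants, which are absolute unless a subscript shows otherwise. We write $|\cdot|$ for the Euclidean norm, $s_1(T)\ge s_2(T)\ge\cdots$ for singular values, and $\|T\|_{HS}$ for the Hilbert–Schmidt norm.

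## 2. Some Properties of the Translation Network on the Unit Sphere

Let $\sigma$ be the uniform probability measure on $S$. Let $Y_{l,j}$, $1\le j\le N_l$, be a real orthonormal basis in $L^2(\sigma)$ of the spherical harmonics of degree $l$. The addition formula reads $\sum_jY_{l,j}(x)Y_{l,j}(x')=Z_l(x\cdot x')$, with $Z_l(1)=N_l$ (see [21]). The dimension $k_L=N_0+\dots+N_L$ of the polynomials of degree at most $L$ satisfies $L<k_L$ and $k_{L+1}\le(d+1)k_L$.

**Definition 2.1.** A function $\phi\in C[-1,1]$ is *admissible* if all coefficients of its expansion $\sum_la_lZ_l$ are nonnegative. We denote by $\mathcal A$ the class of admissible $\phi$ with $\phi(1)\le1$ and all $a_l>0$.

For admissible $\phi$ the expansion converges uniformly and $\sum_la_lN_l=\phi(1)$ [22]. By Rodrigues' formula, $\phi_e(s)=e^{s-1}$ belongs to $\mathcal A$ for every $d$. From now on $\phi$ is admissible and $\kappa=1+\phi(1)$.

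### 2.1. Factorization and Capacity

Put $\Phi(x)=(1,\sqrt{\mu_1}\phi(w_1\cdot x),\dots,\sqrt{\mu_N}\phi(w_N\cdot x))$. The elements of $H_\mu$ are the functions $f=\langle b,\Phi\rangle$, and $\|f\|_\mu$ is the least possible $|b|$.

Let $\psi(x)=(\sqrt{a_l}\,Y_{l,j}(x))_{l,j}\in\ell^2$, so that $\langle\psi(w),\psi(x)\rangle=\phi(w\cdot x)$. In $\mathbb H=\mathbb R\oplus\ell^2$ define
$$u(x)=\kappa^{-1/2}(1,\psi(x)),\qquad Bb=\kappa^{1/2}\Big(b_0,\sum_k\sqrt{\mu_k}\,b_k\psi(w_k)\Big).$$
Then
$$\Phi(x)=B^*u(x),\qquad\|u(x)\|=1,\qquad\|B\|_{HS}=\kappa.\tag{3}$$
In particular $|\Phi(x)|\le\kappa$. For a probability measure $\nu$ on $S$, let $\Sigma_\nu=\int\Phi\Phi^\top d\nu$.

**Proposition 2.1.** *For all $\mu$, $\nu$ and $\lambda>0$,*
$$\operatorname{tr}\Sigma_\nu(\Sigma_\nu+\lambda)^{-1}\le\mathcal N(\lambda):=1+\sum_lN_l\min\Big\{1,\frac{a_l}{\sqrt\lambda}\Big\}\le1+\frac{\phi(1)}{\sqrt\lambda}.$$

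### 2.2. Marcinkiewicz–Zygmund Inequalities for Random Samples

Write $\Sigma=\Sigma_{\rho_X}$ and $\hat\Sigma=\frac1m\sum_i\Phi(x_i)\Phi(x_i)^\top$.

**Proposition 2.2.** *Let $t\ge1$. With probability at least $1-4e^{-t}$, every $f\in H_\mu$ satisfies*
$$\|f\|_\rho^2\le3\|f\|_m^2+\frac{128\pi\kappa^2t}m\|f\|_\mu^2,$$
*and also the inequality with $\|\cdot\|_\rho$ and $\|\cdot\|_m$ interchanged.*

**Proposition 2.3.** *Let $t\ge1$ and $\lambda>0$. With probability at least $1-e^{-t}$,*
$$\operatorname{tr}\Sigma(\hat\Sigma+\lambda)^{-1}\le32\,\mathcal N(\lambda)+576\,\frac{\kappa^2t}{m\lambda}.$$

The three propositions are proved in Section 5. Proposition 2.2 avoids the logarithm that matrix concentration would introduce. In Proposition 2.3 the two terms are added, whereas the bound for general kernels in [10, Lemma 2] contains their product.

## 3. Convergence Rate of the Regularized Regression

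### 3.1. Learning Framework

We use (1) in two ways. With *fixed nodes*, $\mu$ is chosen before the sample is drawn. With *free nodes*, $\mu$ may depend on $z$ arbitrarily.

A node set $\hat\mu$ is called *trained* if the minimum value in (1) for $\hat\mu$ is within $M^2/m$ of its infimum over all node sets. We put $D^*(\lambda)=\inf_\mu D^\mu(\lambda)$.

Let $\mathbb G$ be the centered Gaussian field on $S$ with covariance $\phi(x\cdot x')$. The cost of free nodes is measured by
$$\Gamma=\kappa+\sqrt\kappa\,E\sup_{w\in S}|\mathbb G(w)|.$$

### 3.2. Error Decomposition

Fix $\mu$ and write $D=D^\mu(\lambda)$. We have $f^\mu_{z,\lambda}=\langle b_z,\Phi\rangle$ with $b_z=(\hat\Sigma+\lambda)^{-1}\frac1m\sum_iy_i\Phi(x_i)$. This vector lies in the span of the $\Phi(x_i)$.

Let $b_\lambda$ minimize $\|\langle b,\Phi\rangle-f_\rho\|_\rho^2+\lambda|b|^2$, and put $r=f_\rho-\langle b_\lambda,\Phi\rangle$. Then
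$$\int r\Phi\,d\rho_X=\lambda b_\lambda,\qquad\|r\|_\rho^2+\lambda|b_\lambda|^2\le D^2,\qquad\|r\|_\infty\le M+\frac{\kappa D}{\sqrt\lambda}.\tag{4}$$
Define
$$\xi_i=y_i-f_\rho(x_i),\qquad\zeta_1=\frac1m\sum_i\xi_i\Phi(x_i),\qquad\zeta_2=\frac1m\sum_ir(x_i)\Phi(x_i)-\lambda b_\lambda.$$
Since $b_z-b_\lambda=(\hat\Sigma+\lambda)^{-1}(\zeta_1+\zeta_2)$, we obtain
$$\|f^\mu_{z,\lambda}-f_\rho\|_\rho\le D+|\Sigma^{1/2}(\hat\Sigma+\lambda)^{-1}\zeta_1|+|\Sigma^{1/2}(\hat\Sigma+\lambda)^{-1}\zeta_2|.\tag{5}$$

### 3.3. The Convergence Rate

We begin with fixed nodes.

**Theorem 3.1.** *Let $\phi$ be admissible, $\mu$ any node set, $m\ge1$, $\lambda>0$ and $0<\delta<1$. Put $t=\log(20/\delta)$ and $\theta=\kappa\sqrt{t/(m\lambda)}$. With confidence $1-\delta$,*
$$\|f^\mu_{z,\lambda}-f_\rho\|_\rho\le D^\mu(\lambda)+C(1+\theta)\Big(\min\{\theta,\delta^{-1/2}\}D^\mu(\lambda)+M\sqrt{\frac tm}\Big)+CM\sqrt{\frac{\mathcal N(\lambda)}m}.\tag{6}$$

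**Corollary 3.1.** *Let $0<\beta\le1/2$, $t\le m$ and $\lambda=\max\{m^{-2/(4\beta+1)},t/m\}$. If $D^\mu(\lambda)\le R\lambda^\beta$, then with confidence $1-\delta$,*
$$\|f^\mu_{z,\lambda}-f_\rho\|_\rho\le C\kappa^2(R+M)\max\big\{m^{-\frac{2\beta}{4\beta+1}},\,(t/m)^\beta\big\}.$$

Exponents $\beta>1/2$ occur only for $f_\rho=0$, because $D^\mu(\lambda)\ge\min\{1,\sqrt\lambda/\kappa\}\|f_\rho\|_\rho$.

The next two theorems show sharpness within the hypotheses of [1]. In both, $M=1$, $m\ge m_0(d)$, and $\mu$ is any node set that is exact to degree $m$ as a quadrature rule for $\sigma$. This includes every MZIS of order $m$.

**Theorem 3.2.** *Let $0<\lambda\le1$, $0<\Delta\le1$ and $1\le t\le c_dm$. There are $\phi\in\mathcal A$ and $\rho$ with $D^\mu(\lambda)\le\Delta$ such that, with probability at least $e^{-Ct}$,*
$$\|f^\mu_{z,\lambda}-f_\rho\|_\rho\ge c_d\Big[\Big(1+\sqrt{\frac t{m\lambda}}\Big)\Big(\Delta+\sqrt{\frac tm}\Big)+\frac1{\sqrt m\,\lambda^{1/4}}\Big].\tag{7}$$

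**Theorem 3.3.** *Let $0<\beta\le1/2$. For a given $\phi$, let $\mathcal P_\beta$ be the class of $\rho$ with $D^\mu(\lambda)\le\lambda^\beta$ for all $\lambda>0$.*

*(i) For $\phi=\phi_e$ there is $\rho\in\mathcal P_\beta$ such that $\inf_{\lambda>0}\|f^\mu_{z,\lambda}-f_\rho\|_\rho\ge c_dm^{-\beta}$ with probability at least $1/4$.*

*(ii) Let $\beta\ge1/4$. There is $\phi\in\mathcal A$ such that every estimator $\hat f$ satisfies $\|\hat f-f_\rho\|_\rho\ge c_dm^{-2\beta/(4\beta+1)}$ with probability at least $1/2$ for some $\rho\in\mathcal P_\beta$. If the bound is divided by $\log^2m$, a single $\phi\in\mathcal A$ serves for all $m$.*

We now turn to free nodes.

**Theorem 3.4.** *Let $\phi$ be admissible with $\Gamma<\infty$, and let $\lambda>0$ and $0<\delta<1$. Put $t=\log(20/\delta)$ and $\theta_*=(\Gamma+\kappa\sqrt t)/\sqrt{m\lambda}$. With confidence $1-\delta$, simultaneously for all node sets $\mu$,*
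$$\|f^\mu_{z,\lambda}-f_\rho\|_\rho\le C(1+\theta_*)^2\Big(D^\mu(\lambda)+M\sqrt{\frac{\Gamma\lambda^{-1/2}+t}m}\Big).\tag{8}$$
*For trained $\mu$, one may replace $D^\mu(\lambda)$ by $D^*(\lambda)$. If*
$$\phi(1)-\phi(s)\le\Lambda\phi(1)(1-s)^\alpha\qquad(-1\le s\le1)\tag{9}$$
*for some $0<\alpha\le1$, then $\Gamma\le C\kappa\sqrt{\alpha^{-1}d\log(2+\Lambda)}$.*

The *variation class* $\mathcal B(\phi)$ consists of all $\rho$ with $M=1$ and $f_\rho(x)=\int\phi(w\cdot x)\,d\tau(w)$ $\rho_X$-a.e., where $\tau$ is a signed measure of total variation at most $1$.

**Theorem 3.5.** *(i) Let $\phi$ be admissible with $\phi(1)\le1$ and (9). Let $m\ge d^2$, $t=\log(20/\delta)$ and $\lambda=(\sqrt d/m)^{2/3}+t/m$. With confidence $1-\delta$, every trained $\hat\mu$ satisfies*
$$\|f^{\hat\mu}_{z,\lambda}-f_\rho\|_\rho\le C_{\Lambda,\alpha}\big(d^{1/6}m^{-1/3}+\sqrt{t/m}\big)$$
*whenever $\rho\in\mathcal B(\phi)$.*

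*(ii) Let $p\ge2$ be an integer, $d\ge32p$ and $d^2\le m\le d^{3p-1}$. Every estimator $\hat f$ satisfies $\|\hat f-f_\rho\|_\rho\ge c_p\,d^{1/6}m^{-1/3}$ with probability at least $1/2$ for some $\rho\in\mathcal B(\phi_e)$.*

Note that $\phi_e$ satisfies (9) with $\Lambda=\alpha=1$. All these results are proved in Section 5.

### 3.4. Conclusion and Discussion

(1) For $\lambda\le1$, the bound (6) implies (2) up to a constant depending on $\kappa$. It needs no MZIS, and its constants do not depend on $d$ or on the width.

(2) Bounds (6) and (7) determine the worst-case error at confidence $1-\delta$ in two ranges: for every $\lambda\le1$ when $\delta$ is small and fixed, and uniformly in $e^{-c_dm}\le\delta\le c$ when $t/m\le\lambda\le1$. We do not claim that the factor $\min\{\theta,\delta^{-1/2}\}$ is sharp when both of its arguments are large.

(3) The exact learning exponent of (1) is $\min\{\beta,2\beta/(4\beta+1)\}$, even if $\lambda$ is chosen from the data. For $\beta\ge1/4$ no other estimator does better. Inserting Proposition 2.1 into [8] would give this exponent as an upper bound, with an extra logarithm for $\beta\le1/4$. Propositions 2.2 and 2.3 remove the logarithm and give the correct dependence on small $\lambda$. For comparison, the mean squared error bound of [10] has order $(1+\theta^2)^2D^2+(1+\theta^2)M^2\mathcal N/m$. At fixed confidence, the square of (6) has order $(1+\theta^2)(D^2+M^2/m)+M^2\mathcal N/m$.

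(4) Theorem 3.4 covers random nodes and nodes taken from the sample, as hoped for in [1, Section 3.4]. By Theorem 3.5(ii), its dependence on $d$ cannot be removed.

## 4. Some Lemmas

For a bounded subset $V$ of a separable Hilbert space, let $\operatorname{rad}V=\sup_{v\in V}\|v\|$. Let $\gamma(V)=E\sup_{v\in V}\langle\mathbf g,v\rangle$, where $\mathbf g$ is a standard Gaussian sequence. Suprema of random processes are taken over countable dense subsets.

**Lemma 4.1.** *The following standard facts hold.*

*(a) (Sudakov–Fernique, see [26].) If $F$ is an $L$-Lipschitz map from $V$ into a Hilbert space, then $\gamma(F(V))\le L\gamma(V)$.*

*(b) (Gaussian concentration, see [26].) For bounded $A\subset\mathbb R^m$, the variable $X=\sup_{a\in A}\langle\mathbf g,a\rangle-\gamma(A)$ satisfies $Ee^{sX}\le e^{s^2(\operatorname{rad}A)^2/2}$ and $P(X>s)\le e^{-s^2/(2(\operatorname{rad}A)^2)}$ for $s>0$.*

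*(c) (Horn and Weyl, see [27, Section 3.3].) One has $\prod_{j\le k}s_j(TT')\le\prod_{j\le k}s_j(T)s_j(T')$. If nonincreasing nonnegative sequences satisfy $\prod_{j\le i}p_j\le\prod_{j\le i}q_j$ for all $i\le k$, then $\sum_{j\le k}p_j\le\sum_{j\le k}q_j$ and $\prod_{j\le k}(1+p_j)\le\prod_{j\le k}(1+q_j)$.*

*(d) (Bernstein, [5, Lemma 2].) For i.i.d. Hilbert space valued $X_i$ with $\|X_i\|\le L$, with probability at least $1-2e^{-t}$,*
$$\Big\|\frac1m\sum_iX_i-EX_1\Big\|\le\frac{2Lt}m+\sqrt{\frac{2t\,E\|X_1\|^2}m}.$$

**Lemma 4.2.** *Let $\xi_1,\dots,\xi_m$ be independent and centered, each with values in an interval of length $2M$. For bounded $A\subset\mathbb R^m$, with probability at least $1-e^{-t}$,*
$$\sup_{a\in A}\langle a,\xi\rangle\le\sqrt{2\pi}\,M\big(\gamma(A)+\sqrt{2t}\operatorname{rad}A\big).$$

**Proof.** Let $\xi'$ be an independent copy of $\xi$, and let $\eta$ be a vector of independent random signs. For convex $F$,
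$$EF(\xi)\le EF(\xi-\xi')\le EF(2M\eta)\le EF(\sqrt{2\pi}M\mathbf g).$$
The outer inequalities are Jensen's, using $E(\sqrt{2\pi}\,\mathbf g_i\mid\operatorname{sign}\mathbf g_i)=2\operatorname{sign}\mathbf g_i$. For the middle one, the coordinates of $\xi-\xi'$ are independent and symmetric. The function $v\mapsto EF((v_i\eta_i)_i)$ is convex on $[-2M,2M]^m$ and takes the same value at all vertices. Now take $F=\exp(s\sup_{a\in A}\langle a,\cdot\rangle)$ and apply Lemma 4.1(b) and Markov's inequality. ∎

The next lemma combines offset symmetrization [24] with an estimate for quadratic processes of the kind used by Guédon and Rudelson [23].

**Lemma 4.3.** *Let $u$ be a measurable map from $S$ into the unit ball of a separable Hilbert space. Let $V$ be a bounded subset of that space with $sV\subset V$ for $0\le s\le1$. With probability at least $1-4e^{-t}$, all $h=\langle v,u(\cdot)\rangle$ with $v\in V$ satisfy*
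$$\max\big\{\|h\|_\rho^2-3\|h\|_m^2,\ \|h\|_m^2-3\|h\|_\rho^2\big\}\le\frac{64\pi}m\big(\gamma(V)^2+t(\operatorname{rad}V)^2\big).$$

**Proof.** Write $\gamma=\gamma(V)$, $\varrho=\operatorname{rad}V$ and $a=\sqrt{2\pi}$. Let $W$ be $m$ times the supremum over $h$ of either expression on the left, and let $(x_i')$ be an independent copy of $(x_i)$. By Jensen's inequality, for $s>0$,
$$Ee^{sW}\le E\exp\Big(s\sup_h\sum_i\big(h(x_i')^2-3h(x_i)^2\big)\Big).$$
Swapping $x_i$ and $x_i'$ at random turns the summand into $(2\eta_i-1)h(x_i')^2+(-2\eta_i-1)h(x_i)^2$, with independent signs $\eta_i$. The Cauchy–Schwarz and Jensen inequalities then give
$$Ee^{sW}\le Ee^{2sW'},\qquad W'=\sup_h\sum_i(a\mathbf g_i-1)h(x_i)^2.$$

Condition on $(x_i)$. For $R>0$, let $A_R$ be the set of vectors $(h(x_i)^2)_i$ with $\sum_ih(x_i)^2\le R^2$. If $W'>R^2$, then $\sup_{A_R}\langle\mathbf g,\cdot\rangle>R^2/a$. To see this, take $h$ whose sum in $W'$ exceeds $R^2$, and if $\sum_ih(x_i)^2>R^2$, shrink $h$ until equality holds.

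For two functions $h,\tilde h$ contributing to $A_R$,
$$\Big(\sum_i\big(h(x_i)^2-\tilde h(x_i)^2\big)^2\Big)^{1/2}\le2R\max_i|h(x_i)-\tilde h(x_i)|\le2R\|v-\tilde v\|.$$
Hence $\gamma(A_R)\le2R\gamma$ by Lemma 4.1(a). Also $\operatorname{rad}A_R\le R\varrho$. For $R\ge4a\gamma$ we have $R^2/a-2R\gamma\ge R^2/(2a)$, so Lemma 4.1(b) yields
$$P(W'>R^2)\le\exp\Big(-\frac{R^2}{16\pi\varrho^2}\Big).$$
Thus $W'$ is stochastically dominated by $32\pi\gamma^2+16\pi\varrho^2X$, with $X$ standard exponential. For $s=1/(64\pi\varrho^2)$ we get $Ee^{sW}\le2e^{\gamma^2/\varrho^2}$. Markov's inequality, applied to both choices of $W$, finishes the proof. ∎

The lower bounds use a rarely sampled point of high leverage, a mechanism also exploited in [25]. Let $e_1,e_2$ be orthonormal, and put
$$x^\pm=\cos s\,e_1\pm\sin s\,e_2,\qquad x^0=e_2.$$

**Lemma 4.4.** *Let $\phi=\phi_e$. There are $s_0\in(0,1)$, $C_0\ge1$ and $m_0$, depending only on $d$, such that the following hold whenever $0<s\le s_0$, $\epsilon>0$, and $\mu$ is exact to degree $m\ge m_0$.*

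*(i) Any values in $[-\epsilon,\epsilon]$ at $x^+,x^-,x^0$ are taken by some $g\in H_\mu$ with $\|g\|_\mu\le C_0\epsilon/s$.*

*(ii) Every $f\in H_\mu$ satisfies $|f(x^+)-f(x^-)|\le C_0s\|f\|_\mu$.*

*(iii) Let $f=\langle b,\Phi\rangle$ with $b\in\operatorname{span}\{\Phi(x^+),\Phi(x^-)\}$. If $f(x^+)$ and $-f(x^-)$ lie in $[\epsilon/2,3\epsilon]$, then $f(x^0)\ge\epsilon/(C_0s)$.*

**Proof.** Let $G$ be the Gram matrix of
$$v_1=\frac{\Phi(x^+)+\Phi(x^-)}2,\qquad v_2=\frac{\Phi(x^+)-\Phi(x^-)}{2s},\qquad v_3=\Phi(x^0).$$
Identify $\Phi(x)$ with $(1,\,w\mapsto e^{w\cdot x-1})\in\mathbb R\oplus L^2(\mu)$. As $s\to0$, the $v_j$ converge uniformly in $w$ to
$$(1,e^{w\cdot e_1-1}),\qquad(0,(w\cdot e_2)e^{w\cdot e_1-1}),\qquad(1,e^{w\cdot e_2-1}).$$
Let $\bar G$ be the Gram matrix of these limits in $\mathbb R\oplus L^2(\sigma)$. By exactness and the Weierstrass theorem, $G\to\bar G$ as $s\to0$ and $m\to\infty$, uniformly in $\mu$.

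The three limits are linearly independent, as their first components and their values at $w=e_1$ show. Thus $G$ and $G^{-1}$ stay bounded, which gives (i) and (ii).

Reflection in $e_2^\perp$ shows that $\bar G_{12}=0$ and
$$\bar G_{23}=e^{-2}\int e^{w\cdot e_1}(w\cdot e_2)\sinh(w\cdot e_2)\,d\sigma>0.$$
Hence the projection $p_1v_1+p_2v_2$ of $v_3$ onto $\operatorname{span}\{v_1,v_2\}$ has $p_1$ bounded and $p_2\to\bar G_{23}/\bar G_{22}>0$. For $f$ as in (iii),
$$f(x^0)=p_1\langle b,v_1\rangle+p_2\langle b,v_2\rangle\ge\frac{p_2\epsilon}{2s}-3|p_1|\epsilon.$$
This proves (iii) if $s_0$ is small enough. ∎

**Lemma 4.5.** *Let $v_1,\dots,v_k$ be orthonormal in $L^2(\nu)$, with $k\ge32$, and let $0<\epsilon\le\frac18\sqrt{k/m}$. Suppose that all $f_\omega=\epsilon k^{-1/2}\sum_j\omega_jv_j$, $\omega\in\{\pm1\}^k$, are bounded by $1$ $\nu$-a.e. Let $\rho_\omega$ have marginal $\nu$, labels $\pm1$ and regression function $f_\omega$. Then every estimator has $L^2(\nu)$ error at least $\epsilon/3$, with probability at least $1/2$, under some $\rho_\omega$.*

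**Proof.** We use the Varshamov–Gilbert bound and Fano's inequality (see [28]). There are at least $2^{k/8}$ sign vectors with mutual Hamming distances at least $k/8$. The corresponding $f_\omega$ are at least $\epsilon/\sqrt2>2\epsilon/3$ apart.

Bounding Kullback–Leibler divergence by $\chi^2$-divergence, each $\rho_\omega$ has divergence at most $\epsilon^2$ from the law with marginal $\nu$ and independent symmetric labels. So the mutual information between the sample and a uniformly chosen one of these vectors is at most $m\epsilon^2\le k/64$. Every test therefore errs with average probability at least
$$1-\frac{k/64+\log2}{(k/8)\log2}\ge\frac12.$$
Apply this to the test that selects the $f_\omega$ nearest to the estimator. ∎

## 5. Proofs of Theorems and Propositions

**Proof of Proposition 2.1.** Define $U:\mathbb H\to L^2(\nu)$ by $Uv=\langle v,u(\cdot)\rangle$. By (3), $\Sigma_\nu=(UB)^*UB$.

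Let $Q$ project onto the coordinates $(l,j)$ with $a_l\le\sqrt\lambda$, and put $q=\sum_{a_l\le\sqrt\lambda}a_lN_l$. Then $\|UQ\|_{HS}^2=q/\kappa$ and $\|QB\|_{HS}^2=\kappa q$, so $\sum_js_j(UQB)\le q$.

The operator $U(I-Q)B$ has rank at most $n=1+\sum_{a_l>\sqrt\lambda}N_l$. Hence $s_{n+j}(UB)\le s_j(UQB)$. Since $s^2/(s^2+\lambda)\le\min\{1,s/\sqrt\lambda\}$, the trace is at most $n+q/\sqrt\lambda=\mathcal N(\lambda)$. ∎

**Proof of Proposition 2.2.** Apply Lemma 4.3 to $V=\{Bb:|b|\le1\}$. Both $\gamma(V)$ and $\operatorname{rad}V$ are at most $\|B\|_{HS}=\kappa$. The claim follows by homogeneity. ∎

**Proof of Proposition 2.3.** *Step 1: a deterministic bound.* Take any $n+1$ points, with $n\ge1$. Put $\Phi_i=\Phi(x_i)$ and
$$\ell_i=\Big\langle\Phi_i,\Big(n\lambda+\sum_{j\ne i}\Phi_j\Phi_j^\top\Big)^{-1}\Phi_i\Big\rangle.$$
Relabel the points so that $\ell_1\ge\ell_2\ge\cdots$. Fix $k\le n+1$, and let $U_k:\mathbb R^k\to\mathbb H$ have columns $u(x_1),\dots,u(x_k)$. Replacing $\sum_{j\ne i}$ by $\sum_{j<i}$ can only increase $\ell_i$. The matrix determinant lemma and Lemma 4.1(c) therefore give
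$$\prod_{i\le k}(1+\ell_i)\le\det\Big(I+\frac1{n\lambda}\sum_{i\le k}\Phi_i\Phi_i^\top\Big)\le\prod_{j\le k}\Big(1+\frac{s_j(B)^2s_j(U_k)^2}{n\lambda}\Big)\le\prod_{j\le k}2\Big(1+\frac{s_j(B)^2}{n\lambda}\Big).$$
The last step uses $1+ab\le(1+a)(1+b)$ and $\prod_{j\le k}(1+s_j(U_k)^2)\le2^k$. The latter follows from $\sum_js_j(U_k)^2=k$ and the AM–GM inequality.

Since this holds for every $k$, Lemma 4.1(c) yields $\sum_{i\le k}\ell_i\le k+2\kappa^2/(n\lambda)$. Take $k$ to be the number of indices with $\ell_i>1$. Then
$$\sum_i\ell_i\le\sum_i\min\{1,\ell_i\}+\frac{2\kappa^2}{n\lambda}\le2\sum_i\frac{\ell_i}{1+\ell_i}+\frac{2\kappa^2}{n\lambda}.$$
Let $\nu$ be the empirical measure of the $n+1$ points. By the Sherman–Morrison formula and Proposition 2.1,
$$\sum_i\frac{\ell_i}{1+\ell_i}=\operatorname{tr}\Sigma_\nu\Big(\Sigma_\nu+\frac{n\lambda}{n+1}\Big)^{-1}\le\frac{n+1}n\mathcal N(\lambda).$$

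*Step 2: expectation.* Let $\hat\Sigma_n$ be the empirical covariance of $n$ samples. By exchangeability, as in [10],
$$E\operatorname{tr}\Sigma(\hat\Sigma_n+\lambda)^{-1}=\frac n{n+1}E\sum_i\ell_i\le2\mathcal N(\lambda)+\frac{2\kappa^2}{n\lambda}=:T_n.$$

*Step 3: high confidence.* Let $J=\lceil8t\rceil\le9t$. If $m<J$, the trivial bound $\kappa^2/\lambda$ suffices. Otherwise take $J$ disjoint blocks of $n=\lfloor m/J\rfloor\ge m/(2J)$ samples, with empirical covariances $\hat\Sigma^{(j)}$. Call block $j$ good if $\operatorname{tr}\Sigma(\hat\Sigma^{(j)}+\lambda)^{-1}\le4T_n$.

Each block is good with probability at least $3/4$. By Hoeffding's inequality, at least $J/2$ blocks are good with probability at least $1-e^{-J/8}\ge1-e^{-t}$. The good blocks then contain at least $m/4$ samples. So $\hat\Sigma+\lambda$ dominates one quarter of the average of $\hat\Sigma^{(j)}+\lambda$ over them. Matrix inversion is decreasing and convex, hence
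$$\operatorname{tr}\Sigma(\hat\Sigma+\lambda)^{-1}\le16T_n\le32\mathcal N(\lambda)+\frac{576\kappa^2t}{m\lambda}.\qquad∎$$

**Proof of Theorem 3.1.** We bound the last two terms of (5). On the event of Proposition 2.2,
$$\|\Sigma^{1/2}(\hat\Sigma+\lambda)^{-1/2}\|\le C(1+\theta).\tag{10}$$

Write $\Sigma^{1/2}(\hat\Sigma+\lambda)^{-1}\zeta_1=W\xi$. The matrix $W$ depends only on the inputs, and
$$WW^\top\preceq\frac1m\Sigma^{1/2}(\hat\Sigma+\lambda)^{-1}\Sigma^{1/2}.$$
So $\|W\|\le C(1+\theta)/\sqrt m$ by (10), and $\|W\|_{HS}^2\le C(\mathcal N(\lambda)+\theta^2)/m$ by Proposition 2.3. Conditionally on the inputs, apply Lemma 4.2 to the image of the unit ball under $W^\top$. This gives
$$|W\xi|\le CM\Big(\sqrt{\mathcal N(\lambda)/m}+(1+\theta)\sqrt{t/m}\Big).$$

By (10), it remains to prove
$$|(\hat\Sigma+\lambda)^{-1/2}\zeta_2|\le C\big(\min\{\theta,\delta^{-1/2}\}D+M\sqrt{t/m}\big).\tag{11}$$
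If $\theta\le1$, apply Lemma 4.1(d) to $r(x_i)\Phi(x_i)$. By (4),
$$\lambda^{-1/2}|\zeta_2|\le2\theta M\sqrt{t/m}+2\theta^2D+\sqrt2\,\theta D,$$
which implies (11).

If $\theta>1$, note that the left side of (11) is at most $\|r\|_m+\sqrt\lambda|b_\lambda|\le\|r\|_m+D$. Lemma 4.1(d), applied to $r(x_i)^2$, gives
$$\|r\|_m\le D+\|r\|_\infty\sqrt{2t/m}\le D+\sqrt2\big(\theta D+M\sqrt{t/m}\big).$$
Markov's inequality gives $\|r\|_m\le\sqrt{2/\delta}\,D$ with probability at least $1-\delta/2$. These two bounds imply (11).

The total failure probability is at most $10e^{-t}+\delta/2=\delta$. ∎

**Proof of Corollary 3.1.** Here $\lambda\le1$, $\theta\le\kappa$ and $\sqrt{t/m}\le\lambda^\beta$. Also $\mathcal N(\lambda)/m\le\kappa/(m\sqrt\lambda)\le\kappa\lambda^{2\beta}$. Insert these bounds into (6). ∎

**Proof of Theorem 3.2.** It suffices to produce each term of (7) by a separate example and then choose the example with the largest term. Write $f_z=f^\mu_{z,\lambda}$ and $\epsilon_0=\sqrt{t/m}$. We may assume $\epsilon_0\le1/4$.

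We need the following binomial estimate: for $m/4\le n\le m$ and large $m$, the mean of $n$ random signs lies in $[\epsilon_0,2\epsilon_0]$ with probability at least $ce^{-4t}$. Indeed, by Stirling's formula, each attainable sum $j\in[n\epsilon_0,2n\epsilon_0]$ has probability at least $cn^{-1/2}e^{-j^2/n}$. There are at least $\sqrt m/8-1$ such $j$.

In Steps 1–3 we take $\phi=\phi_e$.

*Step 1: the term $\Delta$.* Let $s=\min\{s_0,\sqrt\lambda/C_0\}$, and let $\rho$ be uniform on the two pairs $(x^\pm,\pm\Delta)$. Comparison with the zero function gives $D^\mu(\lambda)\le\Delta$ and $\lambda\|f_z\|_\mu^2\le\Delta^2$. By Lemma 4.4(ii), $|f_z(x^+)-f_z(x^-)|\le\Delta$. The error is therefore always at least $\Delta/2$.

*Step 2: the term $\epsilon_0$.* Let $\rho_X$ be a point mass at $x$, and let the labels be random signs with sample mean $\bar y$. Then $f_\rho=0$ and $f_z(x)=\bar y\,|\Phi(x)|^2/(|\Phi(x)|^2+\lambda)$. Since $|\Phi(x)|\ge1$, the error is at least $\epsilon_0/2$ with probability at least $ce^{-4t}$.

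*Step 3: the terms $\epsilon\sqrt{t/(m\lambda)}$ for $\epsilon\in\{\Delta,\epsilon_0\}$.* By Steps 1 and 2 we may assume $\lambda<t/m$. Put $s=8C_0\sqrt\lambda$, which is at most $s_0$ if $c_d$ is small. Give $x^0$ mass $t/m$, and divide the remaining mass equally between $x^\pm$. For $\epsilon=\Delta$, use the labels $\pm\Delta$ at $x^\pm$ and $0$ at $x^0$. For $\epsilon=\epsilon_0$, use random signs. In both cases $D^\mu(\lambda)\le\Delta$.

We have $(1-t/m)^m\ge e^{-2t}$. Together with the binomial estimate, this shows that the following hold jointly with probability at least $e^{-Ct}$:

- $x^0$ is not sampled;
- each of $x^\pm$ is sampled at least $m/4$ times;
- the label means $\bar y_\pm$ at $x^\pm$ satisfy $\pm\bar y_\pm\in[\epsilon,2\epsilon]$.

On this event, Lemma 4.4(i) gives $g$ with $g(x^\pm)=\bar y_\pm$ and $\lambda\|g\|_\mu^2\le\epsilon^2/16$. Hence
$$\frac14\sum_\pm(f_z(x^\pm)-\bar y_\pm)^2\le\mathcal E_z(f_z)-\mathcal E_z(g)\le\frac{\epsilon^2}{16}.$$
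So Lemma 4.4(iii) applies and gives $f_z(x^0)\ge\epsilon/(8C_0^2\sqrt\lambda)$. Since $f_\rho(x^0)=0$, the error is at least $\sqrt{t/m}$ times this value.

*Step 4: the term $m^{-1/2}\lambda^{-1/4}$.* If $\lambda<m^{-2}$, this term is at most $t/(m\sqrt\lambda)$, and Step 3 applies. So assume $\lambda\ge m^{-2}$. Let $L$ be the least integer with
$$k:=k_L\ge\max\Big\{8,\frac{\lambda^{-1/2}}{32(d+1)}\Big\}.$$
For large $m$ we have $k\le m/32$. Put $a=1/(2k)$, so that $\lambda\le C_da^2$.

First use the activation $\phi_0=a\sum_{l\le L}Z_l$. Since $2L\le m$, exactness gives
$$K(x,x'):=\langle\Phi(x),\Phi(x')\rangle=1+a^2\sum_{l\le L}Z_l(x\cdot x').$$
The estimator depends only on this kernel. We may therefore replace $\Phi$ by $(\sqrt{1+a^2},\,aY)$, where $Y$ lists the $k-1$ harmonics of degrees $1,\dots,L$.

Take $\rho_X=\sigma$ and random signs as labels. Then $f_\rho=0$ and $\Sigma\succeq a^2I$. The matrix $G=\frac1m\sum_iY(x_i)Y(x_i)^\top$ satisfies $E\|G-I\|_{HS}^2\le k^2/m\le k/32$. With probability at least $1/2$ we thus have $\|G-I\|_{HS}^2\le k/16$, and then at most $k/4$ eigenvalues of $G$ lie outside $[1/2,3/2]$.

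By interlacing, at least $3k/4-2\ge k/2$ eigenvalues of $\hat\Sigma$ then lie in $[a^2/2,3a^2/2]$. For such inputs,
$$E_y\|f_z\|_\rho^2\ge\frac{a^2}m\operatorname{tr}\hat\Sigma(\hat\Sigma+\lambda)^{-2}\ge c_d\frac km\ge\frac{c_d}{m\sqrt\lambda}.$$
Since $f_z$ is a Rademacher sum in a Hilbert space, $E_y\|f_z\|_\rho^4\le3(E_y\|f_z\|_\rho^2)^2$. By the Paley–Zygmund inequality, $\|f_z\|_\rho^2$ is at least half its conditional mean with conditional probability at least $1/12$.

Finally, replace $\phi_0$ by $\phi_0+\eta\phi_e$, which lies in $\mathcal A$ for $0<\eta\le1/2$. The kernel converges uniformly as $\eta\to0$. So does $f_z$, uniformly in $z$, because
$$f_z=\sum_i\big[\big((K(x_j,x_{j'}))_{j,j'}+m\lambda\big)^{-1}y\big]_i\,K(x_i,\cdot).$$
For small $\eta$ the lower bound persists with half the constant. ∎

**Proof of Theorem 3.3.** (i) Put $\epsilon=m^{-\beta}$ and $s=C_0/\sqrt m$, which is at most $s_0$ for large $m$. Give $x^0$ mass $1/m$ and label $0$. Divide the remaining mass equally between $x^\pm$, with labels $\pm\epsilon$. By Lemma 4.4(i),
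$$D^\mu(\lambda)\le\epsilon\min\{1,\sqrt{m\lambda}\}\le\lambda^\beta.$$
With probability at least $1/4$, the point $x^0$ is not sampled. On this event, consider any $\lambda>0$. If $f^\mu_{z,\lambda}$ misses one of the labels at $x^\pm$ by at least $\epsilon/2$, its error is at least $\epsilon/4$. Otherwise Lemma 4.4(iii) gives $f^\mu_{z,\lambda}(x^0)\ge\epsilon\sqrt m/C_0^2$, and the error is at least $\epsilon/C_0^2$.

(ii) Let $L$ be the least integer with $k:=k_L\ge\max\{32,m^{1/(4\beta+1)}\}$. Then $k\le C_dm^{1/(4\beta+1)}\le C_d\sqrt m$, so $2L\le m$ for large $m$. Let $\phi\in\mathcal A$ satisfy $a_l\ge a$ for all $l\le L$, where $0<a\le1$. Take $\rho_X=\mu$.

The harmonics of degree at most $L$ are orthonormal in $L^2(\mu)$. Hence the positive operator on $L^2(\mu)$ with kernel $\phi(x\cdot w)$ dominates $a$ times a projection of rank $k$. It therefore has orthonormal eigenvectors $v_1,\dots,v_k$ with eigenvalues at least $a$. Its spectral expansion shows that $a\sum_jv_j(w)^2\le\phi(1)\le1$ at every node $w$.

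Put $\epsilon=\min\{a^{2\beta},\frac18\sqrt{k/m}\}$ and define $f_\omega$ as in Lemma 4.5. Since $\beta\ge1/4$, we have $|f_\omega|\le\epsilon/\sqrt a\le1$ on the nodes. Dividing by the eigenvalues shows that $f_\omega$ agrees on the nodes with a network of norm at most $\epsilon/a$. Thus
$$D^\mu(\lambda)\le\epsilon\min\{1,\sqrt\lambda/a\}\le\epsilon a^{-2\beta}\lambda^\beta\le\lambda^\beta,$$
and Lemma 4.5 gives the lower bound $\epsilon/3$.

For the first assertion take $\phi=\frac1{2k}\sum_{l\le L}Z_l+\frac12\phi_e$ and $a=1/(2k)$. For the second take
$$\phi=\sum_{l\ge0}\frac{Z_l}{4k_l\log^2(2k_l)},\qquad a=\frac1{4k\log^2(2k)}.$$
This $\phi$ lies in $\mathcal A$, because $\phi(1)\le\frac14\sum_{j\ge1}1/(j\log^2(2j))<1$. ∎

**Proof of Theorem 3.4.** Put $\epsilon_*=M\sqrt{(\Gamma\lambda^{-1/2}+t)/m}$ and
$$V=\Big\{\sqrt\kappa\Big(b_0,\sum_k\tau_k\psi(w_k)\Big):\ |b_0|\le1,\ \sum_k|\tau_k|\le1,\ w_k\in S\Big\},$$
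where the sums are finite. This set is convex and symmetric, with $\gamma(V)\le\Gamma$ and $\operatorname{rad}V\le\kappa$. Let $\mathcal F=\{\langle v,u(\cdot)\rangle:v\in V\}$. By the Cauchy–Schwarz inequality, $f\in\|f\|_\mu\mathcal F$ for every $\mu$ and every $f\in H_\mu$.

*Step 1: comparison of norms.* Let $R=\Gamma+\kappa\sqrt t$. Apply Lemma 4.3 in $\mathbb H\oplus\mathbb R$ to
$$\tilde u=2^{-1/2}(u,f_\rho/M),\qquad\tilde V=\sqrt2\,\big(R^{-1}V\times[-t^{-1/2},t^{-1/2}]\big).$$
Here $\gamma(\tilde V)^2\le8$ and $t(\operatorname{rad}\tilde V)^2\le4$. The function $f-f_\rho$ is represented by a vector of $(R\|f\|_\mu+M\sqrt t)\tilde V$. So with probability at least $1-4e^{-t}$, for all $\mu$ and all $f\in H_\mu$,
$$\|f-f_\rho\|_\rho\le C\big(\|f-f_\rho\|_m+\theta_*\sqrt\lambda\|f\|_\mu+\epsilon_*\big),\tag{12}$$
and the same holds with $\|\cdot\|_\rho$ and $\|\cdot\|_m$ interchanged.

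*Step 2: the noise.* Condition on the inputs. The map $Uv=m^{-1/2}(\langle v,u(x_i)\rangle)_i$ has $\|U\|_{HS}=1$. Let $A$ be the intersection of $\lambda^{-1/2}UV$ with the unit ball of $\mathbb R^m$.

Put $k=\lfloor\Gamma/\sqrt\lambda\rfloor$, and let $P$ project onto the first $\min\{k,m\}$ left singular vectors of $U$. Then $\|(I-P)U\|\le(k+1)^{-1/2}$. By Lemma 4.1(a),
$$\gamma(A)\le\gamma(PA)+\gamma((I-P)A)\le\sqrt k+\frac\Gamma{\sqrt{(k+1)\lambda}}\le2\big(\Gamma/\sqrt\lambda\big)^{1/2}.$$
For $h\in s\mathcal F$ with $s\ge0$, the vector $m^{-1/2}(h(x_i))_i$ lies in $(\|h\|_m+s\sqrt\lambda)A$. By Lemma 4.2, with probability at least $1-e^{-t}$, all such $h$ and $s$ satisfy
$$\frac1m\sum_i\xi_ih(x_i)\le C\epsilon_*\big(\|h\|_m+s\sqrt\lambda\big).\tag{13}$$

*Step 3: the error bound.* Assume both events. Let $f\in H_\mu$ and $g\in H_{\mu'}$ satisfy
$$\mathcal E_z(f)+\lambda\|f\|_\mu^2\le\mathcal E_z(g)+\lambda\|g\|_{\mu'}^2+M^2/m.$$
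Put $Q_f^2=\|f-f_\rho\|_m^2+\lambda\|f\|_\mu^2$, and define $Q_g$ in the same way with $\mu'$. Expand the squares and apply (13) to $f-g\in(\|f\|_\mu+\|g\|_{\mu'})\mathcal F$. This gives
$$Q_f^2\le Q_g^2+C\epsilon_*(Q_f+Q_g)+\epsilon_*^2,$$
so $Q_f\le C(Q_g+\epsilon_*)$. Using (12) for $f$ and its reverse for $g$, we obtain
$$\|f-f_\rho\|_\rho\le C(1+\theta_*)^2\big(\|g-f_\rho\|_\rho+\sqrt\lambda\|g\|_{\mu'}+\epsilon_*\big).$$
For $f=f^\mu_{z,\lambda}$, every $g\in H_\mu$ is allowed, which proves (8). If $\mu$ is trained, every $\mu'$ and every $g\in H_{\mu'}$ is allowed, which gives $D^*(\lambda)$.

*Step 4: the bound on $\Gamma$.* Under (9), $E(\mathbb G(w)-\mathbb G(w'))^2\le2\Lambda\phi(1)|w-w'|^{2\alpha}$. In the metric of the field, $S$ has diameter at most $2\sqrt{\phi(1)}$. It is covered by at most $(1+2(2\Lambda/\eta^2)^{1/(2\alpha)})^d$ balls of radius $\eta\sqrt{\phi(1)}$. Dudley's entropy bound (see [26]) gives
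$$E\sup|\mathbb G|\le C\sqrt{\phi(1)}\Big(1+\int_0^2\sqrt{\alpha^{-1}d\log(2+\Lambda/\eta^2)}\,d\eta\Big)\le C\sqrt{\phi(1)\,\alpha^{-1}d\log(2+\Lambda)}.\qquad∎$$

**Proof of Theorem 3.5.** (i) By continuity of $\phi$, the function $\int\phi(w\cdot x)\,d\tau(w)$ is a uniform limit of finite sums $\sum_k\tau_k\phi(w_k\cdot x)$ with $\sum_k|\tau_k|\le1$. With weights $\mu_k$ proportional to $|\tau_k|$, each such sum has norm at most $1$. Thus $D^*(\lambda)\le\sqrt\lambda$.

We have $\Gamma\le C_{\Lambda,\alpha}\sqrt d$, and $m\ge d^2$ gives $m\lambda\ge d+t$. Hence $\theta_*\le C_{\Lambda,\alpha}$. Also $\Gamma/(m\sqrt\lambda)\le C_{\Lambda,\alpha}\lambda$. Theorem 3.4 now bounds the error by $C_{\Lambda,\alpha}\sqrt\lambda$.

(ii) Put $q=\lfloor d/p\rfloor\ge32$, and choose orthonormal vectors $e_{r,i}$, $1\le r\le p$, $1\le i\le q$. Let
$$n=\min\big\{q^{p-1},\lfloor(m/d^2)^{1/3}\rfloor\big\}.$$
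The conditions on $m$ give $c_p(m/d^2)^{1/3}\le n\le(m/d^2)^{1/3}$. Choose $I\subset\{1,\dots,q\}^{p-1}$ with $n$ elements. Let $\nu$ be uniform on the $k=nq$ points
$$x_{j,i}=p^{-1/2}\Big(\sum_{r<p}e_{r,j_r}+e_{p,i}\Big),\qquad j\in I,\ 1\le i\le q.$$

For signs $\omega=(\omega_{j,i})$ and $\eta\in\{\pm1\}^p$, define unit vectors and a network by
$$w_{j,\eta}=p^{-1/2}\Big(\sum_{r<p}\eta_re_{r,j_r}+\frac{\eta_p}{\sqrt q}\sum_i\omega_{j,i}e_{p,i}\Big),\qquad F_\omega(x)=\frac1{n2^p}\sum_{j\in I}\sum_\eta\eta_1\cdots\eta_p\,\phi_e(w_{j,\eta}\cdot x).$$
The absolute values of the coefficients of $F_\omega$ sum to $1$.

At $x=x_{j',i}$, the sum over $\eta$ factors into hyperbolic sines, and it vanishes unless $j=j'$. Hence $F_\omega(x_{j,i})=h\,\omega_{j,i}$, where
$$1\ge h=\frac1{en}\sinh^{p-1}\Big(\frac1p\Big)\sinh\Big(\frac1{p\sqrt q}\Big)\ge\frac1{e\,p^p\,n\sqrt q}.$$

Apply Lemma 4.5 to the normalized indicators of the $k$ points, with $\epsilon=\min\{h,\frac18\sqrt{nq/m}\}$. Then $f_\omega=(\epsilon/h)F_\omega$ on the support of $\nu$, so $\rho_\omega\in\mathcal B(\phi_e)$. Both $h$ and $\sqrt{nq/m}$ are at least $c_p\,d^{1/6}m^{-1/3}$, which completes the proof. ∎
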